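\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,float}
\usepackage[margin=1in]{geometry}
\floatstyle{ruled}
\newfloat{algorithm}{tbhp}{loa}
\floatname{algorithm}{Algorithm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{assum}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\wh}{\widehat}
\newcommand{\ab}{\bar\alpha}

\begin{document}
\title{Minimax Forecasting Using Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

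\begin{abstract}
We study how well a time series can be forecast from $p$ predictors and $T$ observations when the predictors load on $K$ latent factors and the target depends on $L<K$ linear indices of the factors through an unknown link. Existing optimality theory compares a forecast with an oracle that observes the factors. We compare it with the best forecast based on the predictors, and determine the minimax regret up to logarithms for all relative sizes of $p$ and $T$. No linearity or coverage condition is imposed. With Gaussian idiosyncratic errors, the regret is a sum of up to four terms and can rise and fall three times as $p$ grows. The dimension reduction can be lost entirely. If the link has smoothness $\beta$, the factor density has smoothness $\alpha$, and $p\le T^{2/(2\alpha+2\beta+K)}$, then the minimax regret is $p^{K/2}/T$, even when the link, the indices and the loadings are known. We also find the minimax regret of forecasts built on linear indices, which shows exactly when the architecture of sufficient forecasting is optimal. An optimal forecast is obtained by adding a layer that learns derivatives of the density of the estimated factors.
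\end{abstract}

\section{Introduction}

Forecasting one variable from a large panel is a routine task in macroeconomics and finance. The standard approach extracts a few principal components and uses them as regressors (Stock and Watson, 2002). Fan, Xue and Yao (2017) freed this approach from linearity. In their \emph{sufficient forecasting}, the target depends on $K$ factors through $L$ linear indices and an unknown link. The indices are estimated by applying sliced inverse regression (Li, 1991) to the estimated factors, and the link is then fitted nonparametrically. The aim is to turn a $p$-dimensional forecasting problem into an $L$-dimensional one.

Later work allowed higher inverse moments and a diverging number of factors (Luo et al., 2022) and analyzed the fitted link (Yu, Yao and Xue, 2022). The strongest optimality results for nonlinear regression on latent factors are those of Fan and Gu (2024) for neural networks and Bing, He and Wang (2025) for kernel ridge regression. They measure the squared distance to an oracle that observes the factors. For a link of smoothness $\beta$ in $L$ indices, a bound of this type reads
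\begin{equation}\label{old}
T^{-2\beta/(2\beta+L)}+p^{-1}.
\end{equation}

The term $p^{-1}$ is paid by every forecast, including the conditional mean of the target given the predictors. Thus \eqref{old} does not say how close one can come to that conditional mean, or whether $L$ indices suffice for the purpose. They do suffice when factors and errors are Gaussian, by the invariance law of Li and Yin (2007). Luo et al.\ (2022) point out that this invariance can fail otherwise. To our knowledge, the cost of its failure has not been determined.

In this work we determine that cost. Our contribution has three parts. First, we find the minimax regret relative to the best forecast based on the predictors, with unknown loadings, error covariance, factor law, indices and link. Second, we show that the curse of dimensionality in $K$ returns for panels of intermediate size. One cause is a resonance: a fine oscillation of the factor density, invisible in the predictors, combines with a fine oscillation of the link to produce a visible function of all $K$ factors. This happens even under the linearity condition. Third, we find the minimax regret of all forecasts built on fewer than $K$ linear indices, and we construct a forecast that is optimal also where they are not.

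Several ingredients come from other problems. Our benchmark is the usual one for prediction with mismeasured covariates (Carroll, Delaigle and Hall, 2009). Dang, Patil and Rinaldo (2026) obtain minimax rates for it in Gaussian linear regression, and Chakraborty and Dunson (2026) find regimes depending on the panel size in density estimation with latent factors. The first-order version of our expansion is due to Chesher (1991) and rests on Tweedie's formula (Efron, 2011). One of our four terms is a rescaled rate of score estimation, for which see Wibisono, Wu and Yang (2024) and especially Dou et al.\ (2024). Band-limited kernels and regularized denominators are standard in empirical Bayes theory (Zhang, 1997; Jiang and Zhang, 2009). Lower bounds that align perturbations of two functions appear in Robins et al.\ (2009).

Section 2 describes the best forecast and our procedure. Section 3 gives the minimax results, Section 4 works out an example, and Section 5 concludes. All proofs are in the Appendix.

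\section{Forecasting beyond sufficient indices}

\subsection{Factor models and forecasting}

We work with the model of Fan, Xue and Yao (2017),
\begin{equation}\label{model}
y_{t+1}=h(\Phi'f_t,\epsilon_{t+1}),\qquad x_t=Bf_t+u_t .
\end{equation}
Here $x_t\in\R^p$ is observed, $f_t\in\R^K$ is latent, $B=(b_1,\ldots,b_p)'$ is the loading matrix, and $\Phi$ is $K\times L$ with orthonormal columns. The integers $1\le L<K$ are fixed and known. Write $g(v)=Eh(v,\epsilon_{t+1})$ and $\Sigma_u=\cov(u_t)$.

The best forecast based on the current predictors is the \emph{Bayes forecast}
\[
m(x)=E(y_{t+1}\mid x_t=x)=E\{g(\Phi'f_t)\mid x_t=x\}.
\]
A forecast $\wh y$ of $y_{T+1}$ is any function of $x_T$ and the training pairs $(x_t,y_{t+1})_{t<T}$. Its \emph{regret} is $E\{\wh y-m(x_T)\}^2$. For serially independent data, this is the amount by which its mean squared error exceeds the smallest possible one.

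\subsection{The structure of the Bayes forecast}

Put $\sigma=p^{-1/2}$, and let $z^{(1)}$ denote the first $L$ coordinates of $z\in\R^K$. Suppose that $u_t$ is Gaussian. After a linear change of coordinates, generalized least squares gives a $p\times K$ matrix $W$ such that
\begin{equation}\label{canon}
z_t=W'x_t=\zeta_t+\sigma\xi_t,\qquad g(\Phi'f_t)=\gamma(\zeta_t^{(1)}).
\end{equation}
Here $\zeta_t$ is an invertible linear image of $f_t$, and $\xi_t\sim N(0,I_K)$ is independent of it. Moreover $m(x_t)=\mu(z_t)$, where $\mu(z)=E\{\gamma(\zeta_t^{(1)})\mid z_t=z\}$. Lemma \ref{Lcanon} gives the details.

Let $\varphi_\sigma$ be the $N(0,\sigma^2I)$ density and $q$ the density of $z_t$. For a multi-index $k$ acting on the first $L$ coordinates, define
\begin{equation}\label{gs}
\gamma_k=\frac{\sigma^{|k|}}{k!}D^k(\gamma*\varphi_\sigma),\qquad s_k=\frac{\sigma^{|k|}D^kq}{q}.
\end{equation}
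The smoothness $\alpha\ge0$ of the factor law and the smoothness $\beta\ge1$ of $g$ are defined in Section 3.1. Fix an integer $J\ge\max(\alpha,\beta)$.

\begin{prop}\label{P1}
Under Assumptions \ref{A1}--\ref{A3} with Gaussian errors, for all large $p$,
\[
E\Big\{\mu(z_t)-\sum_{|k|\le J}\gamma_k(z_t^{(1)})\,s_k(z_t)\Big\}^2\le C(\log p)^Cp^{-(\alpha+\beta)} .
\]
\end{prop}

The term $k=0$ is a function of $L$ indices, and it is what sufficient forecasting aims at. The other terms involve all $K$ estimated factors through the functions $s_k$, which can be learned without the target. Up to the remainder, the Bayes forecast is a varying-coefficient regression on the $s_k$, with coefficients that depend on $L$ indices.

\subsection{The forecasting procedure}

Write $\ell=\log T$, and let $[a]_\Lambda$ be the projection of $a$ on $[-\Lambda,\Lambda]$. Put $n=\lfloor T/(5\lceil\ell^2\rceil)\rfloor$. We keep the pairs at the times $i\lceil\ell^2\rceil$, $1\le i\le4n$, split them into four blocks of size $n$, and replace each target by $y^\circ_{t+1}=[y_{t+1}]_\ell$.

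The first block compresses the predictors. From $\wh\Sigma=n^{-1}\sum x_tx_t'$ we form a $p\times d$ matrix $U$ with orthonormal columns, as follows.
\begin{itemize}
\item[(i)] For Gaussian errors with diagonal covariance, let $\wh B$ minimize the sum of squared off-diagonal entries of $\wh\Sigma-\wh B\wh B'$ subject to Assumption \ref{A1}(1). This is minimum residual factor analysis (Harman and Jones, 1966). Let $\wh D$ be the diagonal part of $\wh\Sigma-\wh B\wh B'$, with entries projected on $[1/M,M]$. The columns of $U$ are a basis of the column space of $\wh D^{-1}\wh B$.
\item[(ii)] For correlated Gaussian errors and $p\le\sqrt T$, let $U=I_p$.
\item[(iii)] In all other cases, $U$ consists of the $K$ leading eigenvectors of $\wh\Sigma$.
\end{itemize}

Fix an even kernel $\kappa$ on $\R^K$ whose Fourier transform equals one on the unit ball and which satisfies $|D^k\kappa(v)|\le C_k\exp(-c\|v\|^{1/2})$ for every $k$. A cutoff function of Gevrey class two provides such a transform. Put $\kappa_w=w^{-K}\kappa(\cdot/w)$. For a candidate matrix $W$, the second block gives $\wh q(z)=n^{-1}\sum\kappa_w(z-W'x_t)$, $\wh q_+=\max(\wh q,T^{-2})$, and
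\begin{equation}\label{est}
\wh s_k=\Big[\frac{\sigma^{|k|}D^k\wh q}{\wh q_+}\Big]_\Lambda\ \ (1\le|k|\le J),\qquad
\wh\mu(z)=\Big[\frac{n^{-1}\sum y^\circ_{t+1}\kappa_w(z-W'x_t)}{\wh q_+(z)}\Big]_\ell .
\end{equation}
Set $\wh s_0=1$. Finally, $\mathcal E_\delta$ is the space of functions on $\R^L$ that vanish outside $[-\ell,\ell]^L$ and, inside this cube, are polynomials of degree at most $\ell$ on each cell of the grid $\delta\mathbb Z^L$.

\begin{algorithm}[H]
\caption{Forecasting with indices and density derivatives}\label{alg}
\begin{itemize}
\item Step 1: Compute $U$ from the first block.
\item Step 2: For each $(W,w,\Lambda)$, compute \eqref{est} from the second block.
\item Step 3: For each $(W,w,\Lambda,\delta)$, use the third block to fit $y^\circ_{t+1}$ by least squares over the functions $\sum_{|k|\le J}e_k(z^{(1)})\wh s_k(z)$, where $z=W'x_t$ and $e_k\in\mathcal E_\delta$. Clip the fit at $\pm\ell$.
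\item Step 4: Among these fits and the functions $\wh\mu(W'x)$, select the one with the smallest squared error on the fourth block, and evaluate it at $x_T$.
\end{itemize}
\end{algorithm}

\subsection{Choices of tuning parameters}

The candidates are $W=\sigma UA$, where $A$ is $d\times K$ with entries in $T^{-(2K+J+7)}\mathbb Z\cap[-\ell,\ell]$. The parameters $w$ and $\delta$ range over the powers of two in $[1/T,1]$. The level $\Lambda$ is zero or a power of two in $[1/T,T]$. Step 4 chooses all of them, so the algorithm uses $\alpha$ and $\beta$ only through the upper bound $J$. With $\Lambda=0$, Step 3 is a nonparametric regression on $L$ linear indices.

\section{Asymptotic properties}

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_1$ for the largest absolute column sum. For $s=i+a$ with $i$ an integer and $0<a\le1$, the $C^s$ norm bounds the derivatives up to order $i$ and the $a$-H\"older constants of those of order $i$. Constants $c,C$ depend only on $K,\alpha,\beta,J$ and the constant $M$ below. Throughout, $p$ and $T$ exceed a constant of this kind. \emph{We write $a\lesssim b$ if $a\le C\ell^Cb$, and $a\approx b$ if $a\lesssim b\lesssim a$.}

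\subsection{Assumptions}

Fix $\alpha\ge0$, $\beta\ge1$, and $M$ sufficiently large in terms of $K,\alpha,\beta$.

\begin{assum}[Factors and loadings]\label{A1}
(1) $\|b_i\|\le M$ for all $i$, and $\lambda_{\min}(B'B)\ge p/M$.
(2) $Ef_t=0$, $\cov(f_t)=I_K$ and $E\exp(\|f_t\|^2/M)\le M$.
(3) If $\alpha>0$, then $f_t$ has a density $e^{-V}$, and for every $R\ge1$ the $C^\alpha$ norm of $V$ on $\{\|f\|\le R\}$ is at most $MR^M$.
\end{assum}

Thus $\alpha=0$ allows every standardized sub-Gaussian factor law. No linearity or coverage condition is imposed.

\begin{assum}[Data generating process]\label{A2}
The process $(f_t,u_t,\epsilon_{t+1})$ is strictly stationary, and its three components are independent at each $t$. Its absolute regularity coefficient at lag $i$ is at most $Me^{-i/M}$. Also $E\exp(y_{t+1}^2/M)\le M$ and $\|g\|_{C^\beta(\R^L)}\le M$.
\end{assum}

\begin{assum}[Idiosyncratic errors]\label{A3}
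$Eu_t=0$, $Eu_{it}^4\le M^3$, $\lambda_{\min}(\Sigma_u)\ge1/M$ and $\|\Sigma_u\|_1\le M$.
\end{assum}

Let $\cP_3$ be the class of all models \eqref{model} satisfying these assumptions. Let $\cP_2$ be the subclass with Gaussian $u_t$, and $\cP_1$ the subclass of $\cP_2$ with diagonal $\Sigma_u$. The minimax regret is
\[
\cR_j=\inf_{\wh y}\sup_{\cP_j}E\{\wh y-m(x_T)\}^2,\qquad j=1,2,3 .
\]

\subsection{Rate of convergence}

With $\ab=\min(\alpha,1)$, define
\begin{align*}
r_1&=\min\Big\{\frac{p^{L/2}}T,\ T^{-\frac{2\beta}{2\beta+L}}\Big\},&
r_2&=\min\Big\{\frac{p^{K/2-1}}T,\ p^{-1-\ab}\,T^{-\frac{2(\alpha-\ab)}{2\alpha+K}}\Big\},\\
r_3&=\min\Big\{\frac{p^{K/2}}T,\ p^{-(\alpha+\beta)}\Big\},&
r_4&=\begin{cases}0,&j=1,\\ \min(p/T,\,1/p),&j=2,\\ 1/p,&j=3.\end{cases}
\end{align*}

\begin{thm}\label{T1}
For $j=1,2$, and for $j=3$ when $p\ge C\log T$,
\[
\cR_j\approx r_1+r_2+r_3+r_4 .
\]
The upper bound is attained by Algorithm \ref{alg}.
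\end{thm}

The term $r_1$ is the cost of learning the link, and $r_2$ that of learning the functions $s_k$. The term $r_3$ concerns the remainder in Proposition \ref{P1}: one can either ignore it or learn it as a function of $K$ variables, and nothing does better. The term $r_4$ is the cost of the unknown dependence among the errors.

For $j=3$ the sum reduces to \eqref{old}. Hence some restriction on the shape of the error distribution is necessary to improve on \eqref{old}. For Gaussian errors the answer is different, and it involves $K$. The next theorem shows that the unknown factor law alone is responsible for this.

\begin{thm}\label{T2}
Let $p\le T$. There are $h$, $\Phi$, $B$ and a law of $\epsilon_{t+1}$, depending on $(p,T)$, with the following property. Let $u_t\sim N(0,I_p)$ and let the data be serially independent. Then every forecast, even one that knows all these objects, has regret at least
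\[
c\{r_2+\ell^{-6(\alpha+\beta)}r_3\}
\]
for some factor law for which the model is in $\cP_1$. This law can be chosen to have a density within a factor of two of the standard normal density, with $E(f_t\mid\Phi'f_t)$ linear and $\cov(f_t\mid\Phi'f_t)$ constant.
\end{thm}

\begin{remark}
The mechanism behind $r_3$ is as follows. Let the link contain the term $\omega^{-\beta}\cos(\omega f_1)$, and let the factor density contain $\omega^{-\alpha}\cos(\omega f_1)Q(f)$, where $Q$ varies on the scale $\sigma$. If $\omega$ is slightly larger than $1/\sigma$, the noise erases the second oscillation. The predictors then cannot be distinguished from Gaussian ones with any polynomial number of observations. But the product of the two terms contains $\omega^{-\alpha-\beta}Q(f)/2$, which survives in the Bayes forecast. The function $Q$ has about $p^{K/2}$ free parameters, and they can be learned only from the target.
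\end{remark}

Evaluating the four terms gives two consequences.

\begin{cor}\label{C1}
Let $j\in\{1,2\}$.
\begin{itemize}
\item[(a)] If $p\le T^{2/(2\alpha+2\beta+K)}$, then $\cR_j\approx p^{K/2}/T$. In particular, if $\alpha=0$ and $p=\lfloor T^{2/(2\beta+K)}\rfloor$, then $\cR_j\approx T^{-2\beta/(2\beta+K)}$.
\item[(b)] We have $\sup_p\cR_1\approx T^{-\rho}$ and $\sup_p\cR_2\approx T^{-\min(\rho,1/2)}$, where
\[
\rho=\min\Big\{\frac{2\beta}{2\beta+L},\ \frac{2(\alpha+1)}{2\alpha+K},\ \frac{2(\alpha+\beta)}{2(\alpha+\beta)+K}\Big\}.
\]
\end{itemize}
\end{cor}

The rate in (a) is attained by the kernel forecast $\wh\mu$, which makes no use of the index structure. Its special case is the rate of Stone (1982) for an unrestricted regression on $K$ variables, and it holds even when $L=1$.

\subsection{Forecasting with linear indices}

An \emph{index forecast} has the form $\wh F(\wh V'x_T)$, where the function $\wh F$ and the $p\times L'$ matrix $\wh V$ are computed from the training pairs. Here $L'$ is a fixed integer with $L\le L'<K$. This is the architecture of sufficient forecasting, with arbitrary estimators of the indices and the link. Let $\cR_j^{\rm ind}$ be the minimax regret over $\cP_j$ among index forecasts.

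\begin{thm}\label{T3}
Under the conditions of Theorem \ref{T1},
\[
\cR_j^{\rm ind}\approx r_1+r_4+p^{-1-\ab}.
\]
Moreover $\cR_j^{\rm ind}\ge cp^{-1-\ab}$ for every $T$.
\end{thm}

Index forecasts can therefore attain the minimax rate if and only if $p^{-1-\ab}\lesssim\cR_j$. For $j=1,2$ this fails by a power of $T$ whenever $p\approx T^a$ with $0\le a<2/(K+2+2\ab)$, since $\cR_j\lesssim p^{K/2}/T$. Adding indices does not help until all $K$ factors are used.

\section{A numerical illustration}

Take one index, eight factors, $\alpha=1$, $\beta=3$, and correlated Gaussian errors. The table gives the exponent $\rho$ in the regret $T^{-\rho}$ when $p\approx T^a$. The entries are computed from the theorems, and the exponents are linear in $a$ between adjacent columns.

\begin{center}
\begin{tabular}{l|ccccccc}
\hline\hline
$a$ & $0$ & $1/8$ & $1/7$ & $1/5$ & $1/3$ & $1/2$ & $\ge6/7$\\
\hline
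Minimax regret & $1$ & $1/2$ & $4/7$ & $2/5$ & $2/3$ & $1/2$ & $6/7$\\
Index forecasts & $0$ & $1/4$ & $2/7$ & $2/5$ & $2/3$ & $1/2$ & $6/7$\\
Bound \eqref{old} & $0$ & $1/8$ & $1/7$ & $1/5$ & $1/3$ & $1/2$ & $6/7$\\
\hline\hline
\end{tabular}
\end{center}

The minimax regret peaks at $a=1/8$, $1/5$ and $1/2$. These peaks come from $r_3$, $r_2$ and $r_4$, respectively. Index forecasts are optimal exactly when $a\ge1/5$. The peaks do not mean that more predictors are harmful. More predictors improve the Bayes forecast, but the improvement can be hard to learn.

\section{Discussion}

We have determined how closely the best feasible forecast can be approached in the model of sufficient forecasting. Indices that are sufficient for the latent factors need not be sufficient for the predictors. For wide panels the discrepancy is too small to matter. For narrower panels it can be learned, at a cost governed by the number of factors.

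The results have limitations. The rates are sharp only up to logarithms, and $K$ is fixed. The upper bounds for $\cP_1$ and $\cP_2$ use Gaussian errors, and independent non-Gaussian errors remain to be studied. Algorithm \ref{alg} uses exhaustive search, and we make no claim about its computational efficiency. Finally, our benchmark conditions on the current predictors and not on their whole history.

\appendix
\section{Appendix}

We drop time subscripts when possible. A quantity is \emph{negligible} if it is $O(T^{-a})$ for every $a$, uniformly over the models considered. We begin with four standard results.

\begin{lem}\label{Lstd}
\begin{itemize}
\item[(a)] (Yu, 1994.) Take $N$ observations of a stationary process that are at least $i$ periods apart. The total variation distance between their joint law and the product of their marginals is at most $N$ times the absolute regularity coefficient at lag $i$.
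\item[(b)] (Gy\"orfi et al., 2002, Theorem 11.3.) Take $n$ i.i.d.\ pairs with response bounded by $\ell$ and regression function $m^\circ$. The least squares fit over a linear space $\mathcal F$, clipped at $\pm\ell$, has expected squared $L^2$ error at most
\[
8\inf_{F\in\mathcal F}E(F-m^\circ)^2+C\ell^2\dim(\mathcal F)(1+\log n)/n .
\]
\item[(c)] (Gy\"orfi et al., 2002, Theorem 7.1.) In the same setting, the least squares choice among $N$ functions $F_i$ bounded by $\ell$ has expected squared $L^2$ error at most $2\min_iE(F_i-m^\circ)^2+C\ell^2(1+\log N)/n$.
\item[(d)] (Tsybakov, 2009, Lemma 2.9 and Theorem 2.5.) Let $N\ge8$, and call $\theta,\theta'\in\{0,1\}^N$ separated if they differ in at least $N/8$ coordinates. Suppose that the laws $P_\theta$ of a sample satisfy $\KL(P_\theta,P_0)\le N/200$, and that $\|m_\theta-m_{\theta'}\|\ge\varepsilon$ in some norm for all separated pairs. Then every estimator satisfies $\max_\theta E_\theta\|\wh m-m_\theta\|^2\ge c\varepsilon^2$.
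\end{itemize}
\end{lem}

\subsection{Proof of Proposition \ref{P1}}

Call $U$ \emph{good} if the smallest singular value of $U'B$ is at least $c\sqrt p$, for a fixed small $c$. The matrix $I_p$ is good. We prove the proposition for the representation attached to any good $U$.

\begin{lem}\label{Lcanon}
Let $U$ be good. There is a matrix $A$ with $\|A\|\le C$ such that $W=\sigma UA$ satisfies \eqref{canon}. Here $\zeta=Hf$ with $\|H\|+\|H^{-1}\|\le C$, $\|\gamma\|_{C^\beta}\le C$, and $\xi$ is independent of $f$ with mean zero and covariance $I_K$. If $u$ is Gaussian, so is $\xi$, and $E(y\mid U'x)=\mu(z)$.
\end{lem}

\begin{proof}
Put $S=U'\Sigma_uU$ and $\Omega=B'US^{-1}U'B$. The eigenvalues of $S$ lie in $[1/M,M]$, and those of $\Omega$ in $[cp,Cp]$. Let $O$ be an orthogonal matrix whose first $L$ rows span the column space of $\Omega^{-1/2}\Phi$. Take $A=S^{-1}U'B\Omega^{-1/2}O'$. Then $A'SA=I_K$ and $H=W'B=\sigma O\Omega^{1/2}$. The first $L$ rows of $H$ span the column space of $\Phi$, which defines $\gamma$. For Gaussian $u$, the likelihood of $f$ given $U'x$ depends on the data only through $B'US^{-1}U'x$, and hence only through $z$.
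\end{proof}

Now let $u$ be Gaussian and $p\le T$. Denote by $\nu$ the law of $\zeta$, and also its density when $\alpha>0$. Put
\[
G=\{z:\|z\|\le\ell,\ q(z)\ge T^{-2}\}.
\]
Since $z$ is sub-Gaussian, $P(z\notin G)\lesssim T^{-2}$. Call a function $\vartheta$ \emph{localized} if $|\vartheta(v)|\le C\exp(-c\|v\|^{1/2})$.

\begin{lem}\label{Lloc}
Let $\alpha>0$. There is a constant $c_1$ such that the following holds when $\sigma\le\ell^{-c_1}$. For each $z\in G$ there is a polynomial $P_z$ of degree less than $\alpha$, with coefficients of size $\lesssim q(z)$, such that
\[
\int|\vartheta(v)|\,|\nu(z+wv)-P_z(wv)|\,dv\lesssim w^\alpha q(z)
\]
for every localized $\vartheta$ and every $w\in[\sigma,\ell^{-c_1}]$.
\end{lem}

\begin{proof}
The $C^\alpha$ norm of $\log\nu$ on the ball of radius $\ell+1$ is $\lesssim1$. Hence, for some $c_2$, the function $\log\nu$ varies by at most one within distance $\ell^{-c_2}$ of $z$. By the chain rule, $\nu/\nu(z)$ has $C^\alpha$ norm $\lesssim1$ on this small ball. Let $P_z$ be the Taylor polynomial of $\nu(z+\cdot)$, and put $c_1=c_2+3$. Since $\sigma\le\ell^{-c_2}$, we have $q(z)\ge c\nu(z)$. This gives the bound on the coefficients and the required bound for the integral over $\|v\|\le\ell^3$.

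On $\|v\|>\ell^3$, the part involving $\nu$ is at most $w^{-K}\sup_{\|v\|>\ell^3}|\vartheta(v)|$, which is negligible. The part involving $P_z$ is a negligible multiple of $q(z)$. Both are absorbed because $w^\alpha\ge T^{-\alpha}$ and $q(z)\ge T^{-2}$.
\end{proof}

When $\alpha=0$ we set $c_1=1$.

\begin{proof}[Proof of Proposition \ref{P1}]
Let $\He_k$ be the Hermite polynomials. Differentiating the Gaussian density in \eqref{gs} gives
\begin{equation}\label{herm}
\gamma_k(v)=\frac1{k!}E\{\gamma(v+\sigma\xi^{(1)})\He_k(\xi)\},\qquad s_k(z)=E\{\He_k(-\xi)\mid z\}.
\end{equation}
Define
\[
R_z(v)=\gamma(z^{(1)}+\sigma v^{(1)})-\sum_{|k|\le J}\gamma_k(z^{(1)})\He_k(v).
\]
This is the residual of an orthogonal projection under $N(0,I_K)$. It depends only on $v^{(1)}$, so it is orthogonal to all polynomials of degree at most $J$ in $K$ variables. The projection reproduces the Taylor polynomial of $\gamma$, and therefore $|R_z(v)|\le C\sigma^\beta(1+\|v\|)^J$.

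By \eqref{herm}, the remainder in the proposition is $E\{R_z(-\xi)\mid z\}$. Its $L^4$ norm is at most $C\sigma^\beta$, which settles the case $\alpha=0$.

Let $\alpha>0$. The proposition does not involve $T$, so we may take $T=\lceil p^{1+\alpha}\rceil$ in Lemma \ref{Lloc}. For $z\in G$, orthogonality shows that the remainder equals
\[
\frac1{q(z)}\int R_z(v)\varphi_1(v)\{\nu(z+\sigma v)-P_z(\sigma v)\}\,dv .
\]
Its size is $\lesssim\sigma^{\alpha+\beta}$, because $\sigma^{-\beta}R_z\varphi_1$ is localized. By the Cauchy--Schwarz inequality, the complement of $G$ contributes $\lesssim\sigma^{2\beta}/T\le\sigma^{2\alpha+2\beta}$ to the second moment.
\end{proof}

\subsection{Proof of the upper bound in Theorem \ref{T1}}

The squared error of our forecast is at most $C\ell^2$. By Lemma \ref{Lstd}(a), we may therefore treat the retained pairs and $x_T$ as independent, at a negligible cost. Also $E\{E(y^\circ\mid x)-m(x)\}^2\le E(y^\circ-y)^2$ is negligible. So we may use $m$ in place of $m^\circ$ in Lemma \ref{Lstd}(b,c), with larger constants.

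\begin{lem}\label{Lcomp}
The matrix $U$ is good with probability at least $1-C/n$. In case (i) of Section 2.3, also
\[
E\big[\{m(x)-\mu(z)\}^2\,1(U\text{ is good})\big]\le C/n,
\]
where $x$ is independent of the first block.
\end{lem}

\begin{proof}
With $\Sigma_x=BB'+\Sigma_u$, we have $E\|\wh\Sigma-\Sigma_x\|_F^2\le E\|x\|^4/n\le Cp^2/n$. Case (ii) is immediate. In case (iii), $\|\wh\Sigma-BB'\|\le p/(4M)$ with probability at least $1-C/n$. Weyl's inequality then gives $\lambda_{\min}(U'BB'U)\ge p/(2M)$.

Consider case (i). Put $\Delta=\wh B\wh B'-BB'$, and let $P,\wh P$ be the projections on the column spaces of $B,\wh B$. Then $\Delta=P\Delta+(I-P)\Delta\wh P$, and the rows of $P$ and $\wh P$ have squared norm at most $M^3/p$. Hence $\sum_i\Delta_{ii}^2\le4M^3\|\Delta\|_F^2/p$. By the definition of $\wh B$, the off-diagonal part of $\Delta$ has Frobenius norm at most $2\|\wh\Sigma-\Sigma_x\|_F$. For $p\ge8M^3$ it follows that
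\[
E\|\Delta\|_F^2\le Cp^2/n,\qquad E\|\wh D-\Sigma_u\|_F^2\le Cp/n .
\]
The columns of
\[
W_1=\wh D^{-1}\wh B\wh B'B(B'B)^{-1}=\wh D^{-1}\{B+\Delta B(B'B)^{-1}\}
\]
lie in the span of $U$. The quantity $\eta^2=\|W_1-\Sigma_u^{-1}B\|_F^2/p$ satisfies $E\eta^2\le C/n$. If $\eta$ is below a small constant, then $\|W_1\|\le C\sqrt p$, and $W_1'B=(W_1'U)(U'B)$ has smallest singular value at least $cp$. Thus $U$ is good, with the stated probability.

Fix the first block, with $U$ good. Let $\Pi$ be the projection on the orthogonal complement of the span of $\Sigma_u^{1/2}U$. Then
\[
\|\Pi\Sigma_u^{-1/2}B\|=\|\Pi\Sigma_u^{1/2}(\Sigma_u^{-1}B-W_1)\|\le C\eta\sqrt p .
\]
The pair $(U'x,\Pi\Sigma_u^{-1/2}x)$ determines $x$. Given $(f,U'x)$, its second component has law $N(\Pi\Sigma_u^{-1/2}Bf,\Pi)$. Compare this with the same law evaluated at $\tilde f=(U'B)^{-1}U'x$. The variational bound for conditional mutual information gives
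\[
I(f;x\mid U'x)\le\tfrac12E\|\Pi\Sigma_u^{-1/2}B(f-\tilde f)\|^2\le C\eta^2,
\]
since $E\|f-\tilde f\|^2\le C/p$. This information is the mean divergence between the laws of $f$ given $x$ and given $U'x$. As $|g|\le M$, Pinsker's inequality yields $E\{m(x)-\mu(z)\}^2\le C\eta^2$.
\end{proof}

From now on we condition on a good $U$. The other case contributes $\lesssim1/T\le r_1$. For an estimator $\wh a$ of a function $a$, write $\err(\wh a)=E\int_G(\wh a-a)^2q$.

\begin{lem}\label{Lker}
Let $u$ be Gaussian and $p\le T$. Compute \eqref{est} with the matrix $W$ of Lemma \ref{Lcanon}.
\begin{itemize}
\item[(a)] For some $w$ in the grid, $\err(\wh\mu)\lesssim p^{K/2}/T$.
\item[(b)] Let $\sigma\le\ell^{-c_1}$. The choice $\Lambda=0$ gives $\err(\wh s_k)\lesssim\sigma^{2\ab}$ for $1\le|k|\le J$. For some $(w,\Lambda)$ in the grid with $\Lambda\lesssim1$, we have $\sigma^2\err(\wh s_k)\lesssim r_2$ for all these $k$.
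\end{itemize}
\end{lem}

\begin{proof}
If $b,\wh b>0$ and $|a/b|\le\Lambda$, then
\begin{equation}\label{ratio}
\big|[\wh a/\wh b]_\Lambda-a/b\big|\le\{2|\wh a-a|+4\Lambda|\wh b-b|\}/b ,
\end{equation}
as one checks separately for $\wh b\ge b/2$ and $\wh b<b/2$. On $G$ we have $|\wh q_+-q|\le|\wh q-q|$, and the volume of $G$ is $\lesssim1$.

(a) For $z\in G$,
\[
E\{\exp(\|\xi\|^2/2)\mid z\}=(2\pi\sigma^2)^{-K/2}/q(z)\le T^C .
\]
By \eqref{herm}, $|s_k|\lesssim1$ on $G$. For $\|v\|\le\sigma\ell^{-1/2}$, Jensen's inequality also gives
\begin{equation}\label{harn}
\frac{q(z+v)}{q(z)}\le E\{e^{\|\xi\|/\sqrt\ell}\mid z\}\le e^{1/2}\big[E\{e^{\|\xi\|^2/2}\mid z\}\big]^{1/\ell}\le C .
\end{equation}

Take $w$ between $\sigma\ell^{-3}/2$ and $\sigma\ell^{-3}$. Both $q$ and $\mu q$ are convolutions of $\varphi_\sigma$ with measures of bounded total variation. By Fourier inversion, the biases of $\wh q$ and of the numerators in \eqref{est} are at most
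\[
C\int_{\|\omega\|>1/w}\|\omega\|^Je^{-\sigma^2\|\omega\|^2/2}\,d\omega+Cw^{-K}E|y-y^\circ| ,
\]
which is negligible. For their variances, use \eqref{harn} within distance $\sigma\ell^{-1/2}$ of $z$. Beyond this distance, $\kappa_w$ and its derivatives are negligible. Each mean squared error at $z\in G$ is therefore $\lesssim q(z)/(T\sigma^K)$. Now \eqref{ratio} proves (a). With a suitable $\Lambda\lesssim1$, it also proves
\begin{equation}\label{smallw}
\err(\wh s_k)\lesssim p^{K/2}/T .
\end{equation}

(b) For $\alpha>0$ we have
\begin{equation}\label{sq}
s_k(z)q(z)=\int\He_k(v)\varphi_1(v)\nu(z+\sigma v)\,dv .
\end{equation}
The function $\He_k\varphi_1$ has integral zero, and $P_z$ is constant when $\alpha\le1$. Lemma \ref{Lloc} thus gives $|s_k|\lesssim\sigma^{\ab}$ on $G$. For $\alpha=0$ this was shown in (a). The claim for $\Lambda=0$ follows. Together with \eqref{smallw}, it proves (b) for $\alpha\le1$.

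Let $\alpha>1$ and $w_*=T^{-1/(2\alpha+K)}$. If $w_*<\sigma$, then $r_2=p^{K/2-1}/T$, and \eqref{smallw} suffices. Otherwise take $w\in[w_*,2w_*]$ and $\Lambda\approx\sigma$, with $\Lambda\ge\sup_G|s_k|$ for all $k\ne0$. For $0\le|k|\le J$,
\[
E\,\sigma^{|k|}D^k\wh q(z)=(\sigma/w)^{|k|}\int(D^k\kappa*\varphi_{\sigma/w})(-v)\,\nu(z+wv)\,dv .
\]
This expression and \eqref{sq} agree when $\nu$ is replaced by a polynomial, since convolution with $\kappa_w$ preserves polynomials. The functions $D^k\kappa*\varphi_{\sigma/w}$ and $(D^k\kappa)^2*\varphi_{\sigma/w}$ are localized. By Lemma \ref{Lloc}, the bias and variance of $\sigma^{|k|}D^k\wh q(z)$ are respectively
\[
\lesssim q(z)\{(\sigma/w)^{|k|}w^\alpha+\sigma^\alpha\}\quad\text{and}\quad\lesssim q(z)(\sigma/w)^{2|k|}/(Tw^K).
\]
Then \eqref{ratio} gives $\sigma^2\err(\wh s_k)\lesssim\sigma^4w_*^{2\alpha-2}=r_2$.
\end{proof}

We now complete the proof in three steps.

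\emph{Step 1: approximation of the coefficients.} By \eqref{herm}, $\|\gamma_k\|_{C^\beta}\le C$. Since $\gamma$ is Lipschitz, also $|\gamma_k|\le C\sigma$ for $k\ne0$. Next, $\gamma_k$ is the convolution of a bounded function with $\varphi_{\sigma/\sqrt2}$. Its directional derivatives of any order $i$ are therefore at most $C(\sqrt2/\sigma)^i\sqrt{i!}$.

Put $\delta_*=\max(\sigma,T^{-1/(2\beta+L)})$, so that $r_1=1/(T\delta_*^L)$, and take $\delta\in[\delta_*/2,\delta_*]$. Taylor expansion on each cell approximates $\gamma_k$ uniformly on $[-\ell,\ell]^L$ by an element of $\mathcal E_\delta$, with error at most $C\delta^\beta$. If $\delta_*=\sigma$, expansion to degree $\lfloor\ell\rfloor$ has error at most $C(2L)^{i/2}/\sqrt{i!}$ with $i=\lfloor\ell\rfloor+1$, which is negligible. In both cases the squared error and $\dim(\mathcal E_\delta)/T$ are $\lesssim r_1$.

\emph{Step 2: an oracle inequality.} For $W=\sigma UA$ and $\Lambda\lesssim1$, let
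\[
F_A(x)=\sum_{|k|\le J}\gamma_k\{(W'x)^{(1)}\}\,\wh s_k(W'x),
\]
where $\wh s_k$ is computed with the same $W$ and the $\gamma_k$ are held fixed. Since $w\ge1/T$ and $\wh q_+\ge T^{-2}$, both $F_A(x)$ and $\wh\mu(W'x)$ are Lipschitz in $A$, with constant
\[
\lesssim T^{2K+J+5}\,\sigma\Big(\|x\|+n^{-1}\sum\|x_t\|\Big).
\]
We have $\sigma^2E\|x\|^2\le C$ and $d\le\max(K,\sqrt T)$. So rounding the matrix $A$ of Lemma \ref{Lcanon} to the grid changes these functions by $\lesssim1/T$ in $L^2$. For the rounded matrix, $P(\|W'x\|>\ell)$ is negligible if the errors are Gaussian. In general it exceeds a negligible quantity by at most $C/p$, which is of order $r_4$ for $j=3$.

The logarithm of the number of candidates is $\lesssim d$, and $d/T\lesssim r_1+r_4$. By Step 1 and Lemma \ref{Lstd}(b,c), the regret given $U$ is
\begin{equation}\label{oracle}
\lesssim r_1+r_4+\min\big[E\{F_A(x)-m(x)\}^2,\ E\{\wh\mu(z)-m(x)\}^2\big].
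\end{equation}
Here $A$ is the matrix of Lemma \ref{Lcanon}, and we may choose any $w$ and any $\Lambda\lesssim1$ in the grid.

\emph{Step 3: choice of the candidate.} First suppose that $j=3$, or $j=2$ and $p>\sqrt T$, or $j=1$ and $p>T$. Take $\Lambda=0$, so that $F_A(x)=\gamma_0(z^{(1)})$. Since $m(x)$ is the projection of $\gamma(\zeta^{(1)})$ on the functions of $x$,
\[
E\{F_A(x)-m(x)\}^2\le E\{\gamma_0(z^{(1)})-\gamma(\zeta^{(1)})\}^2\le C/p\le C(r_1+r_4).
\]

In the remaining cases the errors are Gaussian and $p\le T$. We may replace $m(x)$ by $\mu(z)$ in \eqref{oracle}. They are equal when $U=I_p$, and otherwise Lemma \ref{Lcomp} applies. If $\sigma>\ell^{-c_1}$ or $r_3=p^{K/2}/T$, then $p^{K/2}/T\lesssim r_1+r_3$, and Lemma \ref{Lker}(a) suffices. If not, then $r_3=p^{-(\alpha+\beta)}$. Proposition \ref{P1} and the bound $|\gamma_k|\le C\sigma$ give
\begin{equation}\label{last}
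E\{F_A(x)-\mu(z)\}^2\lesssim T^{-2}+p^{-(\alpha+\beta)}+\sigma^2\sum_{1\le|k|\le J}\err(\wh s_k).
\end{equation}
By Lemma \ref{Lker}(b), this is $\lesssim r_1+r_2+r_3$. \qed

\subsection{Proof of Theorem \ref{T2}}

We first set up a construction shared by all the lower bounds. The data are i.i.d., and $\Phi$ consists of the first $L$ coordinate vectors. Given $g$ with $|g|\le1/2$, let $h(v,\epsilon)=\mathrm{sign}\{g(v)-\epsilon\}$, with $\epsilon$ uniform on $[-1,1]$.

Put $p_1=2\lfloor p/(2K)\rfloor$, and from now on let $\sigma=p_1^{-1/2}$. The matrix $B_0$ has $K$ consecutive blocks of $p_1$ rows. Each row in the $i$th block is the $i$th coordinate vector, and any remaining rows are zero. When $B=B_0$ and $u\sim N(0,I_p)$, we have
\[
z=B_0'x/p_1=f+\sigma\xi .
\]
The residual $x-B_0z$ has a fixed law and is independent of $(f,z,y)$. So we may regard $z$ as the predictor.

Write $q_\theta$ and $m_\theta$ for the predictor density and the Bayes forecast under hypothesis $\theta$. We will always have $q_0/2\le q_\theta\le2q_0$, so it suffices to apply Lemma \ref{Lstd}(d) in $L^2(q_0)$. By the chain rule and the $\chi^2$ bound, the divergence for one observation is at most
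\begin{equation}\label{kl}
\int(q_\theta-q_0)^2/q_0+3\int(m_\theta-m_0)^2q_0 .
\end{equation}

Let $\psi_0$ be the third derivative of $\exp\{-1/(1-Ks^2)\}1(Ks^2<1)$, and let $\psi(v)=\prod_{i\le K}\psi_0(v_i)$. Then $\psi$ is supported in the unit ball, and $\psi_0$ is orthogonal to polynomials of degree at most two. Since $\psi$ is of Gevrey class two, its Fourier transform $\wh\psi$ is localized. Let $v_1,\ldots,v_N$ be the points of $8w\mathbb Z^K\cap[-1,1]^K$, so that $c\le Nw^K\le C$. Define
\[
Q_\theta(f)=\sum_{i\le N}\theta_i\psi\{(f-v_i)/w\},\qquad\bar Q_\theta=Q_\theta*\varphi_\sigma .
\]
We always take $C_0\sigma\le w\le w_0$. The constant $C_0$ is chosen large, and the constants $w_0$ and $c_0$ are chosen small. The bumps have disjoint supports inside $\cC=[-2,2]^K$. For $|k|\le1$, in the Lebesgue $L^2$ norm,
\begin{equation}\label{bump}
\begin{gathered}
\|D^kQ_\theta\|_2\le Cw^{-|k|},\qquad\|D^k(\bar Q_\theta-Q_\theta)\|_2\le C\sigma w^{-|k|-1},\\
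\|D^k(Q_\theta-Q_{\theta'})\|_2\ge cw^{-|k|}\quad\text{for separated pairs.}
\end{gathered}
\end{equation}

The factor densities have the form
\begin{equation}\label{dens}
\nu_\theta(f)=\varphi_1(f)+aQ_\theta(f)\cos(\omega f_1),\qquad0<a\le c_0\max(\omega,1/w)^{-\alpha}.
\end{equation}
The function $\nu_\theta/\varphi_1-1$ has supremum at most $Cc_0$, and $C^\alpha$ norm at most $Cc_0$ when $\alpha>0$. Hence $\varphi_1/2\le\nu_\theta\le2\varphi_1$, and Assumption \ref{A1}(3) holds. The perturbation times any quadratic polynomial integrates to zero in $f_K$. Since $K>L$, it follows that $\nu_\theta$ is a standardized density, and that the first two conditional moments of $f$ given $\Phi'f$ are the Gaussian ones.

\emph{The term $r_3$.} Take $w=C_0\sigma$, $\omega=\ell^3/\sigma$, and
\[
g(v)=\{\sin v_1+\omega^{-\beta}\cos(\omega v_1)\}/4,\qquad a=c_0\min\{\omega^{-\alpha},\ \omega^\beta(Tw^K)^{-1/2}\},
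\]
where $v_1$ here is the first coordinate of $v$. Then $\|g\|_{C^\beta}\le M$. For $|\lambda|\ge\omega/2$, let $Z=(Q_\theta e^{\mathrm i\lambda f_1})*\varphi_\sigma$. With $e_1$ the first coordinate vector, Fourier inversion gives
\[
\sup|Z|\le CN\int|\wh\psi(\eta)|\exp\{-\sigma^2\|\eta/w+\lambda e_1\|^2/2\}\,d\eta\le CN\big(e^{-\ell^6/32}+e^{-c\ell^{3/2}}\big).
\]
The last step splits the integral at $\|\eta\|=w\omega/4$. The bound is negligible because $N\le CT^{K/2}$. Also $|Z|\le|Q_\theta|*\varphi_\sigma\le Cq_0$. Therefore
\[
\int|Z|^2/q_0\le C\sup|Z|^{1/2}\int q_0^{1/2}
\]
is negligible.

Put $\tau=a\omega^{-\beta}/8$. The function $g\cdot(\nu_\theta-\varphi_1)$ equals $\tau Q_\theta$ plus multiples of $Q_\theta e^{\mathrm i\lambda f_1}$ with $|\lambda|\in\{\omega-1,\omega+1,2\omega\}$. Hence
\[
q_\theta=q_0+Z_1,\qquad m_\theta q_\theta=m_0q_0+\tau\bar Q_\theta+Z_2,
\]
where $\int(Z_1^2+Z_2^2)/q_0$ is negligible. It follows that
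\[
m_\theta-m_0=\tau\bar Q_\theta/q_0+(Z_2-m_\theta Z_1)/q_0 .
\]
The last term is negligible in $L^2(q_0)$, whereas $\tau\ge T^{-C}$. By \eqref{bump} and $q_0\le1$, separated pairs are at distance at least $c\tau$.

Jensen's inequality gives $\int\bar Q_\theta^2/q_0\le\int Q_\theta^2/\varphi_1\le C$. By \eqref{kl}, the divergence for the whole sample is at most $CT\tau^2\le Cc_0^2w^{-K}\le N/200$. Lemma \ref{Lstd}(d) bounds the regret below by $c\tau^2\ge c\ell^{-6(\alpha+\beta)}r_3$.

\emph{The term $r_2$.} Take $\omega=0$ and $g(\Phi'f)=\chi(f_1)/8$. Here $\chi$ is smooth and compactly supported, $|\chi|\le4$, and $\chi(s)=s$ on $[-3,3]$. Under $\theta=0$, the law of $f$ given $z$ is normal with mean $z/(1+\sigma^2)$ and covariance $\sigma^2I_K/(1+\sigma^2)$. Thus, on $\cC$,
\begin{equation}\label{m0}
8m_0(z)=z_1/(1+\sigma^2)+O(e^{-c/\sigma^2}).
\end{equation}
Since $g$ is linear on the support of $Q_\theta$, we have the identity
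\[
m_\theta-m_0=\frac a{8q_\theta}\{\sigma^2\partial_1\bar Q_\theta+(z_1-8m_0)\bar Q_\theta\}.
\]
On $\cC$ we have $q_0\ge c$, $|q_\theta-q_0|\le Ca$ and $|z_1-8m_0|\le C\sigma^2$. Together with \eqref{bump}, this gives
\begin{equation}\label{lin}
m_\theta-m_0=\frac{a\sigma^2}{8q_0}\partial_1Q_\theta+\varepsilon_\theta,\qquad
\|\varepsilon_\theta\|_{L^2(\cC)}\le C\frac{a\sigma^2}w\Big(\frac\sigma w+a+w\Big).
\end{equation}
The last factor is small by the choice of $C_0,c_0,w_0$. Separated pairs are therefore at distance at least $ca\sigma^2/w$.

Only the factor law varies, so the divergence for one observation is at most $\KL(\nu_\theta,\varphi_1)\le Ca^2$. Taking $a=c_0\min\{w^\alpha,(Tw^K)^{-1/2}\}$, we obtain the lower bound
\[
c\,\sigma^4w^{-2}\min\{w^{2\alpha},\ 1/(Tw^K)\}.
\]
This is at least $cr_2$ for $w=C_0\sigma$ when $\alpha\le1$, and for $w=\max(C_0\sigma,T^{-1/(2\alpha+K)})$ when $\alpha>1$. Using whichever of the two links gives the larger bound proves the theorem. \qed

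\subsection{Proof of the lower bound in Theorem \ref{T1}}

Theorem \ref{T2} covers $r_2$ and $r_3$ when $p\le T$. When $p>T$, both are at most $1/p\le r_1$. It remains to treat $r_1$ and $r_4$. In this subsection $f\sim N(0,I_K)$.

\emph{The term $r_1$.} Use $B_0$, standard normal errors, and the bump construction in dimension $L$. Take
\[
g_\theta=aQ_\theta,\qquad w=\max(C_0\sigma,T^{-1/(2\beta+L)}),\qquad a=c_0(Tw^L)^{-1/2}.
\]
Since $a\le c_0w^\beta$, these links are admissible. For a separated pair put $F=g_\theta-g_{\theta'}$. The Gaussian Poincar\'e inequality, applied conditionally on $z$, gives
\[
E\{E(F\mid z)\}^2\ge EF^2-\sigma^2E\|\nabla F\|^2\ge a^2(c-C\sigma^2/w^2)\ge ca^2/2 .
\]
By \eqref{kl}, the divergence for the sample is at most $CTa^2\le N/200$. The regret is thus at least $ca^2\ge cr_1$.

\emph{The term $r_4$ for $j=2$.} Let $b$ be the first column of $B_0$, let $N=p_1/2$, and let $g(\Phi'f)=\sin(f_1)/4$. Put $\tau=c_0\min(1/p,T^{-1/2})$. For $i\le N$, the coordinates $2i-1$ and $2i$ of the vector $v=v_\theta\in\R^p$ are $\tau(2\theta_i-1)$ and $-\tau(2\theta_i-1)$. Its other coordinates vanish. Thus $B_0'v=0$ and $\|v\|^2=p_1\tau^2$. Take Gaussian errors and
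\[
B=B_0+ve_1',\qquad\Sigma_u=I_p-(bv'+vb'+vv').
\]
Then $\|\Sigma_u-I_p\|_1\le1/2$, and $x\sim N(0,I_p+B_0B_0')$ under every hypothesis.

Given $x$, the factor $f_1$ is normal with mean $\eta+v'x$, where $\eta=b'x/(1+p_1)$. Its variance $s^2=1/(1+p_1)-\|v\|^2$ does not depend on $\theta$. Hence
\[
m_\theta(x)=e^{-s^2/2}\sin(\eta+v_\theta'x)/4 .
\]
The variables $v_\theta'x$ are independent of $\eta$, and their covariances are the inner products of the vectors $v_\theta$. Expanding the sine at $\eta$ shows that separated pairs are at distance at least $c\|v_\theta-v_{\theta'}\|-C\|v\|^2\ge c\|v\|/2$. By \eqref{kl}, the divergence for the sample is at most $CTp_1\tau^2\le N/200$. The regret is thus at least $cp_1\tau^2\ge c\min(1/p,p/T)$.

\emph{The term $r_4$ for $j=3$.} Keep $b,N,g$, and take $B=B_0$. Let $\tilde u\sim N(0,I_p)$ and $\eta_i=\mathrm{sign}(\tilde u_{2i-1}-\tilde u_{2i})$ for $i\le N$. For a function $\theta:\{\pm1\}^{N-2}\to\{\pm1\}$, put
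\[
S=\eta_1\eta_2\,\theta(\eta_3,\ldots,\eta_N),\qquad u=\tilde u+\sigma Sb .
\]
Swapping the coordinates within the first pair, or within the second, changes the sign of $S$. So $S$ is centered and uncorrelated with $\tilde u$. Thus $\Sigma_u=I_p+\sigma^2bb'$, and Assumption \ref{A3} holds. The signs $\eta_i$ are observed. With $z_1=b'x/p_1$, the Bayes forecast is
\[
m_\theta(x)=c_\sigma\sin\{(z_1-\sigma S)/(1+\sigma^2)\},\qquad c_\sigma\ge1/8 .
\]

Let the values of $\theta$ be independent fair signs. If $p\ge C\log T$, the pattern $(\eta_3,\ldots,\eta_N)$ at time $T$ is absent from the training sample with probability at least $1-T2^{2-N}\ge1/2$. On this event the data are informative about the current $S$ only through $z_1\sim N(\sigma S,1+\sigma^2)$. When $|z_1|\le1/2$, the posterior odds of $S$ lie between $e^{-1}$ and $e$, and the two possible values of $m_\theta(x_T)$ differ by at least $c\sigma$. The Bayes risk is therefore at least $c\sigma^2\ge c/p$. \qed

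\subsection{Proof of Theorem \ref{T3}}

For the upper bound, run Algorithm \ref{alg} with $\Lambda=0$ only and without the candidates $\wh\mu$. The result is an index forecast. The first part of Step 3 in the proof of the upper bound is unchanged. In the remaining cases, if $p^{-1/2}>\ell^{-c_1}$, the claim follows because the squared error is at most $C\ell^2$. Otherwise \eqref{oracle}, \eqref{last} and Lemma \ref{Lker}(b) give regret $\lesssim r_1+r_4+p^{-(\alpha+\beta)}+p^{-1-\ab}$. This suffices since $\alpha+\beta\ge1+\ab$.

For the lower bound, the terms $r_1$ and $r_4$ follow from Theorem \ref{T1}. For the last term, use the construction for $r_2$ with $\theta=(1,\ldots,1)$ and $a=c_0w^\alpha$. Take $w=C_0\sigma$ if $\alpha\le1$, and $w=w_0$ if $\alpha>1$. Then $a\sigma^2/w\ge c\sigma^{1+\ab}$.

Consider any $F(V'x)$, where $V$ has fewer than $K$ columns. We may assume $|F|\le1$. By Jensen's inequality, $\tilde F(z)=E\{F(V'x)\mid z\}$ is at least as close to $m_\theta$. Since $x-B_0z$ is independent of $z$, the function $\tilde F$ depends only on $V'B_0z$. It is therefore constant along some unit vector $v$.

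Apply the second difference
\[
\Delta_vF(z)=F(z+2wv)-2F(z)+F(z-2wv)
\]
on the union $\mathcal S$ of the balls of radius $w$ around the bump centers. It annihilates $\tilde F$, and by \eqref{m0} it reduces $m_0$ to $O(e^{-c/\sigma^2})$. For $z\in\mathcal S$, the points $z\pm2wv$ lie in $\cC$, and $\partial_1Q_\theta$ vanishes at them. Hence $\Delta_v$ multiplies the leading term of \eqref{lin} by $-2$. We conclude that
\[
4\|m_\theta-\tilde F\|_{L^2(\cC)}\ge\|\Delta_vm_\theta\|_{L^2(\mathcal S)}
\ge c\frac{a\sigma^2}w-4\|\varepsilon_\theta\|_{L^2(\cC)}-Ce^{-c/\sigma^2}\ge c'\sigma^{1+\ab}.
\]
As $q_\theta\ge c$ on $\cC$, every pair $(F,V)$ has regret at least $cp^{-1-\ab}$ in this model. The training pairs are independent of $x_T$, so the same holds for every index forecast. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bing, X., He, X. and Wang, C. (2025). Kernel ridge regression with predicted feature inputs and applications to factor-based nonparametric regression. arXiv:2505.20022.
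\item Carroll, R. J., Delaigle, A. and Hall, P. (2009). Nonparametric prediction in measurement error models. \emph{J. Amer. Statist. Assoc.} 104, 993--1003.
\item Chakraborty, S. and Dunson, D. (2026). Factor-assisted density estimation: when ambient dimension enables oracle rates. arXiv:2610.20944.
\item Chesher, A. (1991). The effect of measurement error. \emph{Biometrika} 78, 451--462.
\item Dang, H., Patil, P. and Rinaldo, A. (2026). High-dimensional prediction with covariate measurement error: minimax rates and spectral instance optimality. arXiv:2612.42617.
\item Dou, Z., Kotekal, S., Xu, Z. and Zhou, H. H. (2024). From optimal score matching to optimal sampling. arXiv:2409.07032.
\item Efron, B. (2011). Tweedie's formula and selection bias. \emph{J. Amer. Statist. Assoc.} 106, 1602--1614.
\item Fan, J. and Gu, Y. (2024). Factor augmented sparse throughput deep ReLU neural networks for high dimensional regression. \emph{J. Amer. Statist. Assoc.} 119, 2680--2694.
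\item Fan, J., Xue, L. and Yao, J. (2017). Sufficient forecasting using factor models. \emph{J. Econometrics} 201, 292--306. arXiv:1505.07414.
\item Gy\"orfi, L., Kohler, M., Krzy\.zak, A. and Walk, H. (2002). \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.
\item Harman, H. H. and Jones, W. H. (1966). Factor analysis by minimizing residuals (minres). \emph{Psychometrika} 31, 351--368.
\item Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. \emph{Ann. Statist.} 37, 1647--1684.
\item Li, B. and Yin, X. (2007). On surrogate dimension reduction for measurement error regression: an invariance law. \emph{Ann. Statist.} 35, 2143--2172.
\item Li, K.-C. (1991). Sliced inverse regression for dimension reduction. \emph{J. Amer. Statist. Assoc.} 86, 316--327.
\item Luo, W., Xue, L., Yao, J. and Yu, X. (2022). Inverse moment methods for sufficient forecasting using high-dimensional predictors. \emph{Biometrika} 109, 473--487. arXiv:1705.00395.
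\item Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.} 3, 1305--1321.
\item Stock, J. H. and Watson, M. W. (2002). Forecasting using principal components from a large number of predictors. \emph{J. Amer. Statist. Assoc.} 97, 1167--1179.
\item Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10, 1040--1053.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item Wibisono, A., Wu, Y. and Yang, K. Y. (2024). Optimal score estimation via empirical Bayes smoothing. \emph{Proc. 37th Conference on Learning Theory}.
\item Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. \emph{Ann. Probab.} 22, 94--116.
\item Yu, X., Yao, J. and Xue, L. (2022). Nonparametric estimation and conformal inference of the sufficient forecasting with a diverging number of factors. \emph{J. Bus. Econom. Statist.} 40, 342--354.
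\item Zhang, C.-H. (1997). Empirical Bayes and compound estimation of normal means. \emph{Statist. Sinica} 7, 181--193.
\end{list}

\end{document}
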